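\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the selection bound for data-adaptive exposure thresholds in experiments with network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network experiment, the thresholded Horvitz-Thompson estimator keeps a unit only if at least a fraction $h$ of its neighbors share its treatment. Thiyageswaran, McCormick and Brennan choose $h$ by minimizing an estimated mean squared error, and they bound the probability of missing the best threshold. Their proof combines a regression theorem for mixing processes with an exponential inequality for dependent V-statistics. We give a short proof whose only concentration tool is the bounded differences inequality. The variance error is $O(1/n)$ for every assignment, and the bias error is exactly a bounded combination of five centered averages. One argument covers unit-level and cluster-level randomization, gives an explicit constant, and removes one of the three terms in the original bound. Two examples show that the constants, which were left unspecified, must depend on the treatment probability, the degree and the cluster size.
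\end{abstract}

\section{Introduction}

When outcomes depend on the treatments of neighbors, estimating the average treatment effect (ATE) requires deciding which units count as treated and which as controls. A strict exposure threshold keeps few units and gives a noisy estimate. A lenient one keeps units with mixed neighborhoods and gives a biased estimate.

The AdaThresh method of Thiyageswaran, McCormick and Brennan \citep{tmb} makes this choice from the data. It estimates the bias at each threshold from a regression slope, adds the square to a variance estimate, and minimizes the sum. The main theorem \citep[Theorem 1]{tmb} is an exponential bound on the probability that this choice fails to minimize the mean squared error (MSE) under the best linear fit.

Our contribution is an elementary proof of that theorem, based on two deterministic observations. First, only $O(n)$ of the $n^2$ summands in the variance estimator can be nonzero. The estimator is therefore always $O(1/n)$, and it needs no tail bound. Second, exposures are fractions with bounded denominators, so the regression coefficients are always bounded. The normal equations then write the bias error as a combination of five centered averages with bounded coefficients. We need no mixing conditions, blocking, Fourier expansion or lower bound on a random Gram matrix.

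\subsection{Related Works}

The closest work is \citep{tmb}, which contains the only earlier proof we know. We refer throughout to that preprint. A conference version appeared as \citep{tmb25}, and we have not compared its text. The proof in \citep{tmb} controls the slope by \citep[Theorem 3.1]{ziemann}, on least squares with $\beta$-mixing data, and the variance estimator by \citep[Theorem 2.1]{shen}, on V-statistics of strongly mixing sequences. We use neither. We do keep from \citep{tmb} the union bound over thresholds and the way the MSE gap is divided between bias and variance. That proof replaces the bias error by the slope error, although the bias estimator also has random weights. Our argument accounts for both sources of error.

Our ingredients are classical. Counting dependent pairs to bound the true variance of a Horvitz-Thompson estimator appears in \citep{ugander,aronow}, and we apply the same count to its estimate. The formula for a least squares slope as an average of pairwise slopes goes back to Jacobi (see \citep{wu}), and partialling out a regressor is due to Frisch and Waugh \citep{frisch}. Concentration for sums of local functions of independent variables is standard (see, for example, \citep{gavinsky}). We take it from McDiarmid's inequality \citep{mcdiarmid}.

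\subsection{Notation}

The graph has $n$ nodes, with degrees $1\le d_i\le d:=d_{\max}$. We write $z_i\in\{0,1\}$ for the treatment of unit $i$ and $e_i$ for the fraction of its neighbors that are treated. The candidate thresholds form a finite set $H\subset[0,1]$ with $|H|\ge2$. We omit the threshold $h$ from the notation when it is fixed.

\section{Setup}

The population is finite, and the outcomes are
\[
Y_i=\alpha+\psi(z_i,e_i)+\epsilon_i ,
\]
with non-random, uniformly bounded $\epsilon_i$. The units are partitioned into clusters, and $\kappa$ denotes the largest cluster size. Each cluster is assigned to treatment by its own independent Bernoulli($p$) coin. Unit-level randomization is the case $\kappa=1$.

For a threshold $h$, put
\[
I_i^1=\mathbf 1\{z_i=1,\ e_i\ge h\},\qquad
I_i^0=\mathbf 1\{z_i=0,\ e_i\le 1-h\},\qquad
\pi_i^r=\EE I_i^r .
\]
The Horvitz-Thompson estimator of the ATE is
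\[
\hat\tau_h=\frac1n\sum_{i=1}^n\Big(\frac{I_i^1}{\pi_i^1}-\frac{I_i^0}{\pi_i^0}\Big)Y_i .
\]

\section{Estimating the bias and variance}

Let $\hat\mu$ be the empirical distribution of the triples $(z_i,e_i,Y_i)$, and let $\mu=\EE\hat\mu$. We write $\hat\mu[\phi]$ and $\mu[\phi]$ for the means of a function $\phi(z,e,Y)$. Let
\[
\hat a(z)+\hat\gamma e\qquad\text{and}\qquad a^*(z)+\gamma^*e
\]
be the least squares fits to $Y$ under $\hat\mu$ and $\mu$. The regression in \citep{tmb} can be read as being on $e$, on $(1,e)$, or on $(1,z,e)$, and we cover all three. Accordingly, the intercept ranges over a space $\mathcal A$ consisting of zero alone, of the constants, or of all functions of $z$. An unidentified slope is set to zero, as is the unidentified intercept of an empty treatment arm.

Define
\[
W_i=|z_i-e_i|\Big(\frac{I_i^1}{\pi_i^1}+\frac{I_i^0}{\pi_i^0}\Big),\qquad
\hat w=\frac1n\sum_{i=1}^nW_i,\qquad w=\EE\hat w .
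\]
Under the linear model $Y_i=\alpha+\beta z_i+\gamma^*e_i$, the ATE is $\beta+\gamma^*$ and $\EE\hat\tau_h=\beta+\gamma^*-\gamma^*w$. So the bias under the best linear fit\footnote{This is the definition in \citep[Section 4.1]{tmb}, and it agrees with Proposition 1 there. A display in Appendix A.4 of that paper instead weights the exposure values uniformly. We follow the main text.} (up to sign) and its estimator in \citep{tmb} are
\[
b^*=\gamma^*w,\qquad \hat b=\hat\gamma\hat w .
\]
Let $v^*=\Var(\hat\tau_h)$. It may be computed with the true outcomes or with the fitted outcomes $a^*(z_i)+\gamma^*e_i$, and our proof covers both. Let $\hat v$ be the Aronow--Samii variance estimator, recalled in Appendix \ref{app:var}. Finally, let $\hat h_n$ and $h_n^*$ minimize, over $H$,
\[
\hat M_n(h)=\hat b(h)^2+\hat v(h)\qquad\text{and}\qquad M_n^*(h)=b^*(h)^2+v^*(h).
\]

\section{Theoretical Results}

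\subsection{Theory}

The assumptions are those of \citep{tmb}.

\begin{assumption}[Positivity]\label{a1}
$0<p<1$.
\end{assumption}

\begin{assumption}[Bounded variation]\label{a2}
The function $\psi$ has bounded variation.
\end{assumption}

We use only the consequence that $|Y_i|\le B$ for some constant $B>0$, all units and all assignments.

\begin{assumption}[Bounded degree]\label{a3}
$d=O(1)$.
\end{assumption}

Set
\begin{equation}\label{eq:constants}
k=\kappa(d+1),\qquad q=\min(p,1-p)^{d+1},\qquad L=3Bd^2,\qquad c=(9kL/q)^2 .
\end{equation}
Let $s=d_{\max}$ under unit-level randomization. Under cluster-level randomization, let $s=s_{\max}$, which is one plus the maximum number of edges between clusters.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold. Put $\Delta_n=\min_{h\ne h'}|M_n^*(h)-M_n^*(h')|$, let $D\ge|H|$, and let $U_n>0$ satisfy $U_n\ge\max_h|b^*(h)|$. Under either design and for every $n$,
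\begin{equation}\label{eq:main}
\PP\{\hat h_n\ne h_n^*\}
\le\sum_{h\in H}\PP\{|\hat M_n(h)-M_n^*(h)|\ge\Delta_n/2\}
\le 3D\max\{E_1,E_2\},
\end{equation}
where
\[
E_1=\exp\Big(-\frac{\Delta_n\,np(1-p)}{8cs}+1\Big),\qquad
E_2=\exp\Big(-\frac{\Delta_n^2\,np(1-p)}{(16U_n)^2cs}+1\Big).
\]
\end{theorem}

The proof is in Appendices \ref{app:errors} and \ref{app:proof}. Theorem 1 of \citep{tmb} asserts this chain, for some constants $c$ and $C$, with the right side $3D\max\{E_1,E_2,E_3\}$, where
\[
E_3=6\exp\bigg(-\frac{Cn(\Delta_n/4-cs^2/n)}{\sqrt{A_{n,2}}+\sqrt{(\Delta_n/4-cs^2/n)M_{n,2}}}\bigg).
\]
Here $A_{n,2}=O(1)$ and $M_{n,2}=O(\log^4n)$, with implied constants involving a Fourier norm of the variance summands. We call this the \emph{three-term bound}. Theorem \ref{thm:main} implies it for both designs, whatever the value of $E_3$.

\begin{remark}
The middle sum in \citep{tmb} has $>$ in place of $\ge$. Our sum is at least as large, so our upper bound applies to theirs. Writing $\ge$ makes the first inequality valid under any rule for breaking ties. If $\hat M_n$ has a unique minimizer, the first inequality also holds with $>$, by the same proof.
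\end{remark}

\subsection{Toy examples: What the constants depend on}

The constant $c$ in \eqref{eq:constants} depends only on $B$, $p$, $d$ and $\kappa$. The statement in \citep{tmb} does not say what its constants depend on. The next two propositions show that it would be false if they were required to be free of $p$, of $d$, or of $\kappa$. Neither is used to prove Theorem \ref{thm:main}.

\begin{proposition}[Treatment probability and degree]\label{prop:degree}
Fix $p\in(0,1)$ and $d\ge3$, and take $Y_i=e_i$ under unit-level randomization. Suppose the three-term bound on the middle sum holds for all graphs of maximum degree $d$ and all $H$, with fixed $c,C>0$. Then
\[
c\ge\frac{p(1-p)}{8d^3}\Big(\frac{1-p}{p^d}-4(d+1)\Big).
\]
\end{proposition}

\begin{proposition}[Cluster size]\label{prop:cluster}
There are cluster-randomized experiments satisfying Assumptions \ref{a1}--\ref{a3}, with $p=1/2$, $d=s_{\max}=2$ and $\kappa=n/2$, for which $\liminf_n\PP\{\hat h_n\ne h_n^*\}>0$, while the three-term bound tends to zero for any fixed $c,C>0$.
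\end{proposition}

The proofs are in Appendix \ref{app:examples}.

\section{Discussion}

The proof also identifies the regime that Theorem \ref{thm:main} describes. The bound is below one only if $n\Delta_n>4c$, and then every variance is at most $\Delta_n/4$. Moreover,
\[
w(h)=\frac1n\sum_{i=1}^n\Big(\EE[1-e_i\mid I_i^1=1]+\EE[e_i\mid I_i^0=1]\Big)
\]
is nonincreasing in $h$. So $h_n^*$ is the largest candidate threshold whenever the bound is informative. Guarantees for an interior optimum, where squared bias and variance are comparable, would need a finer analysis. We have not optimized $c$, although by Proposition \ref{prop:degree} its exponential growth in $d$ cannot be avoided.

\appendix
\section{Appendix}

\subsection{Variance estimator}\label{app:var}

Write $\pi_{ij}^{rr'}=\EE[I_i^rI_j^{r'}]$, allowing $i=j$. The estimator of \citep{aronow} used in \citep{tmb} is
\[
\hat v=\frac1{n^2}\sum_{i,j=1}^n\big(V_{ij}^{11}+V_{ij}^{00}-2V_{ij}^{10}\big),\qquad
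V_{ij}^{rr'}=
\begin{cases}
I_i^rI_j^{r'}Y_iY_j\Big(\dfrac1{\pi_i^r\pi_j^{r'}}-\dfrac1{\pi_{ij}^{rr'}}\Big)&\text{if }\pi_{ij}^{rr'}>0,\\[3ex]
-\dfrac{I_i^rY_i^2}{2\pi_i^r}-\dfrac{I_j^{r'}Y_j^2}{2\pi_j^{r'}}&\text{if }\pi_{ij}^{rr'}=0.
\end{cases}
\]

\subsection{Bias and variance estimation errors}\label{app:errors}

Say that unit $i$ \emph{reads} the coins of the clusters containing $i$ or a neighbor of $i$. These coins determine $(z_i,e_i,Y_i)$. Each unit reads at most $d+1\le k$ coins, and each coin is read by at most $k$ units. We have $\pi_i^r\ge q$, because $I_i^r=1$ when all coins read by $i$ equal $r$. Every nonzero $\pi_{ij}^{rr'}$ is at least $q^2$, because its event involves at most $2(d+1)$ coins.

We use one outside result.

\medskip\noindent\textbf{Bounded differences inequality} \citep{mcdiarmid}.
\emph{Let $F$ be a function of finitely many independent random variables that changes by at most $c_j$ when only the $j$th variable changes. Then $\PP\{|F-\EE F|\ge u\}\le2\exp(-2u^2/\sum_jc_j^2)$ for $u>0$.}
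\medskip

Suppose each $X_i\in[-1,1]$ depends only on the coins read by $i$. A coin read by $n_j$ units changes $\frac1n\sum_iX_i$ by at most $2n_j/n$, and $\sum_jn_j^2\le k\sum_jn_j\le k^2n$. Hence
\begin{equation}\label{eq:local}
\PP\Big\{\Big|\frac1n\sum_{i=1}^n(X_i-\EE X_i)\Big|\ge u\Big\}\le2\exp\Big(-\frac{nu^2}{2k^2}\Big).
\end{equation}

\begin{lemma}[The fits are bounded]\label{lem:fit}
For every assignment, each of the two least squares fits $a(z)+\gamma e$ satisfies $|\gamma|\le L$ and $|a(z)+\gamma x|\le L$ for all $z\in\{0,1\}$ and $x\in[0,1]$.
\end{lemma}

\begin{proof}
Draw $(z,e,Y)$ from the distribution being fitted. For the three choices of $\mathcal A$, let $(e',Y')$ be, respectively, $(0,0)$, an independent copy of $(e,Y)$, or a conditionally independent copy given $z$. With $\mathsf E$ denoting the mean over these draws, the usual least squares formulas read
\[
\gamma=\frac{\mathsf E[(e-e')(Y-Y')]}{\mathsf E[(e-e')^2]},\qquad a(z)=\mathsf E[Y'-\gamma e'\mid z],
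\]
with $0/0=0$. The difference $e-e'$ is a fraction with denominator at most $d^2$, so $|e-e'|\le d^2(e-e')^2$. Thus $|\gamma|\le2Bd^2$ and $|a(z)+\gamma x|\le B+|\gamma|\le L$.
\end{proof}

\begin{lemma}[Variance error]\label{lem:var}
For every assignment and threshold, $|\hat v|+v^*\le c/n$.
\end{lemma}

\begin{proof}
Expand $v^*$ as a double sum of covariances. If $i$ and $j$ read no common coin, then by independence the pair $(i,j)$ contributes zero to both $\hat v$ and $v^*$. At most $k^2n$ ordered pairs remain. Each contributes at most $4B^2/q^2$ to $n^2|\hat v|$, since $|V_{ij}^{rr'}|\le B^2/q^2$. Each contributes at most $L^2/q^2$ to $n^2v^*$, since true and fitted outcomes are bounded by $L$. Finally, $k^2(4B^2+L^2)/q^2\le c$.
\end{proof}

\begin{lemma}[Bias error]\label{lem:bias}
For every threshold and $t>0$, $\ \PP\{|\hat b-b^*|\ge t\}\le10\exp(-nt^2/(2c))$.
\end{lemma}

\begin{proof}
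Let $m(z)$ be the projection of $e$ onto $\mathcal A$ in $L^2(\mu)$. It is the non-random function $0$, $\mu[e]$ or $\mu[e\mid z]$. Put $\tilde e=e-m(z)\in[-1,1]$ and $Q=\mu[\tilde e^2]=\mu[\tilde ee]$.

Since $\tilde e$ is a linear combination of the regressors, it is orthogonal to the residual of each fit, under $\hat\mu$ and $\mu$ respectively. Under $\mu$ it is also orthogonal to $\mathcal A$. Hence $\hat\mu[\tilde e(Y-\hat a(z)-\hat\gamma e)]=0$ and $\mu[\tilde eY]=\gamma^*Q$. Holding the fitted coefficients fixed inside the brackets, we get the identity
\begin{equation}\label{eq:identity}
Q(\hat\gamma-\gamma^*)=(\hat\mu-\mu)\big[\tilde eY-\hat a(1)\,\tilde ez-\hat a(0)\,\tilde e(1-z)-\hat\gamma\,\tilde ee\big].
\end{equation}

Next we compare $w$ with $Q$. Let $\rho_i$ be the fraction of neighbors of $i$ outside its own cluster. Then $|z_i-e_i|\le\rho_i$, so $\EE W_i\le2\rho_i$. If the other clusters contain $\ell_1,\ell_2,\dots$ neighbors of $i$, then
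\[
\Var(e_i\mid z_i)=\frac{p(1-p)}{d_i^2}\sum_j\ell_j^2\ge\frac{p(1-p)}{d}\rho_i\ge q\rho_i ,
\]
using $\ell_j^2\ge\ell_j$ and $d\le2^{d-1}$. Since $Q\ge\frac1n\sum_i\EE\Var(e_i\mid z_i)$, it follows that $w\le2Q/q$.

Let $\eta$ be the largest value of $|\frac1n\sum_i(X_i-\EE X_i)|$ over the five choices
\[
X_i=qW_i,\quad \tilde e_iY_i/B,\quad \tilde e_iz_i,\quad \tilde e_i(1-z_i),\quad \tilde e_ie_i .
\]
Lemma \ref{lem:fit} and \eqref{eq:identity} give $Q|\hat\gamma-\gamma^*|\le4L\eta$. Therefore, for every assignment,
\[
|\hat b-b^*|\le|\hat\gamma|\,|\hat w-w|+w\,|\hat\gamma-\gamma^*|\le\frac{L\eta}{q}+\frac{8L\eta}{q}=\frac{9L\eta}{q}.
\]
In each of the five choices, $X_i$ lies in $[-1,1]$ and depends only on the coins read by $i$. Apply \eqref{eq:local} with $u=qt/(9L)$ and add the five bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
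If every error $|\hat M_n(h)-M_n^*(h)|$ is less than $\Delta_n/2$, then for $h\ne h_n^*$,
\[
\hat M_n(h)>M_n^*(h)-\Delta_n/2\ge M_n^*(h_n^*)+\Delta_n/2>\hat M_n(h_n^*).
\]
A union bound gives the first inequality in \eqref{eq:main}.

For the second, fix $h$, let $P_h=\PP\{|\hat M_n(h)-M_n^*(h)|\ge\Delta_n/2\}$, and put
$t=\min\{\sqrt{\Delta_n/8},\ \Delta_n/(16U_n)\}$. We claim that
\[
P_h\le10\exp(-nt^2/(2c)).
\]
If $n\Delta_n<4c$, the right side exceeds $10\exp(-1/4)>1$. Otherwise $|\hat v-v^*|\le\Delta_n/4$ by Lemma \ref{lem:var}. Also, $|\hat b-b^*|<t$ implies
\[
|\hat b^2-(b^*)^2|<t^2+2U_nt\le\Delta_n/4 .
\]
So the claim follows from Lemma \ref{lem:bias}. As $P_h\le1$ and $p(1-p)/s\le1/4$,
\[
P_h\le\sqrt{P_h}\le\sqrt{10}\,\exp\Big(-\frac{nt^2}{4c}\Big)\le3\exp\Big(1-\frac{nt^2p(1-p)}{cs}\Big)=3\max\{E_1,E_2\}.
\]
Summing over $h\in H$ completes the proof.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:degree} and \ref{prop:cluster}}\label{app:examples}

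\begin{proof}[Proof of Proposition \ref{prop:degree}]
Fix $x>0$. Take $N$ disjoint copies of the clique $K_{d+1}$ and $\lfloor x\sqrt N\rfloor$ copies of $K_d$, and let $N\to\infty$. Let $H=\{1-\frac1{d-1},\,1-\frac1d\}$, $D=2$ and $U_n=\max_h|b^*(h)|$. Here $\gamma^*=1$, and $\hat\gamma=1$ with probability tending to one. All variance terms are $O(1/n)$ by Lemma \ref{lem:var}.

In $K_{d+1}$, both thresholds keep the units with at most one neighbor of the opposite treatment. In $K_d$, the first threshold allows one such neighbor and the second allows none. So both values of $w$, and $U_n$, tend to the same limit $\omega>0$. Also $\sqrt n\Delta_n\to\delta$, where $\delta$ is a fixed positive multiple of $x$.

Let $T$ be the sum of the $W_i$ over one copy of $K_{d+1}$, and put $\sigma^2=\Var(T)/(d+1)>0$. By the central limit theorem, $\sqrt n(\hat M_n(h)-M_n^*(h))$ converges in law to $\mathcal N(0,4\omega^2\sigma^2)$ at both thresholds. Since $n\Delta_n$ has order $\sqrt n$, both $E_1$ and $E_3$ tend to zero. In the limit the three-term bound gives
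\[
2\,\PP\Big\{|\mathcal N(0,1)|>\frac{\delta}{4\omega\sigma}\Big\}\le6\exp\Big(1-\frac{\delta^2p(1-p)}{256\,\omega^2cd}\Big).
\]
Take logarithms, divide by $\delta^2$ and let $x\to\infty$. This yields $c\ge p(1-p)\sigma^2/(8d)$.

It remains to bound $\sigma^2$. In $K_{d+1}$ we have $\EE W_i\le2/d$ and $\pi_i^1=p^d(p+d(1-p))\le dp^d$. With probability $(d+1)p^d(1-p)$ exactly one unit is untreated, and then $T\ge1/\pi_i^1\ge1/(dp^d)$. Hence
\[
\sigma^2=\frac{\EE T^2-(\EE T)^2}{d+1}\ge\frac1{d^2}\Big(\frac{1-p}{p^d}-4(d+1)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cluster}]
Let $n\ge8$ be a multiple of $4$. Take a cycle on $n/2$ nodes, forming one cluster, and $n/4$ disjoint edges whose endpoints are singleton clusters. Let $p=1/2$, $H=\{0,1\}$, $D=2$ and
\[
Y_i=e_i-1+\lambda\,\mathbf 1\{i\text{ is on the cycle}\},
\]
where $\lambda=3/2$ for the regression on $(1,e)$ and $\lambda=2$ for the other two.

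In each case $\gamma^*=\mu[\tilde eY]/\mu[\tilde ee]=1$. Without an intercept, both means equal $1/2$. With one, $\EE\tilde e_i=0$ for every $i$ and $Y_i-e_i$ is non-random. Also $w(0)=1/2$ and $w(1)=0$. Distinct components are independent, and $e_i=z_i$ on the cycle. So the cycle contributes equally at the two thresholds, both to $v^*$ and to $\hat v$, and $v^*(0)-v^*(1)=O(1/n)$. Thus $\Delta_n\to1/4$, and $h_n^*=1$ for large $n$. With $U_n=1/2$, all of $E_1,E_2,E_3$ tend to zero.

Now condition on the cycle being untreated, an event of probability $1/2$. The conditional mean of $\hat\mu$ puts mass $1/2$ on $(0,0,\lambda-1)$ and mass $1/8$ on each $(z,e,e-1)$ with $z,e\in\{0,1\}$. Its least squares slope has a positive denominator. In the three regressions the numerator is, respectively,
\[
0,\qquad -\tfrac12\big(\tfrac14-\tfrac14\big)=0,\qquad \tfrac12\cdot\tfrac18-\tfrac16\big(\tfrac12-\tfrac18\big)=0 .
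\]
By the central limit theorem over the edges and the delta method, $\sqrt n\hat\gamma$ converges in law to a centered, possibly degenerate, normal variable $G$.

At $h=1$, a disjoint edge $\{i,j\}$ contributes $64\cdot\mathbf 1\{z_i=z_j=0\}$ to $n^2\hat v$, with mean $16$. At $h=0$ it contributes $4(Y_i^2+Y_j^2)$, with mean $4$. So $n(\hat v(1)-\hat v(0))\to3$ in probability. Since $\hat w(1)=0$ and $\hat w(0)\to1/2$ in probability, $n(\hat M_n(0)-\hat M_n(1))$ converges in law to $G^2/4-3$. Removing the conditioning,
\[
\liminf_n\PP\{\hat h_n\ne h_n^*\}\ge\tfrac12\,\PP\{G^2<12\}>0.\qedhere
\]
\end{proof}

\end{document}
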